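# How far is double hashing from uniform hashing? Exact limits for tables of prime size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Insert $T$ keys by double hashing, with fully random hash values, into an empty table of prime size $n$, and let $T/n\to\alpha$. For $0<\alpha<1$ we find the asymptotic law of the set of occupied slots. It is the uniform law, tilted by an explicit weighted count of the arithmetic progressions in the set. Its total variation distance from uniform has an explicit limit strictly between 0 and 1, whereas for $\alpha=1$ the distance tends to 0. We also find the limiting distance when the order of filling is observed, for $0<\alpha\le1$. For $0<\alpha<1$ we deduce the exact $1/n$ term in the expected insertion cost, and we bound from both sides the number of dummy items needed to embed the table in a uniform one.

AMS classifications: 60F05, 60C05, 68P10, 68W40.

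Key words: double hashing, contiguity, arithmetic progressions, dependent Bernoulli trials.

## Summary

Throughout, $n$ tends to infinity through the primes, hash values are independent and uniform, and there are no deletions. The table holds $T$ keys, with $T/n\to\alpha$. Siegel [Si-95] shows that for $\alpha<1$, a double hashing table can be made to look uniform by adding $O(\sqrt{n\log n})$ dummy items. We ask what those items conceal.

1) **Instance**: The slot that each key received.

**Question**: How well can an observer tell double hashing from uniform hashing?

2) **Instance**: Only the set of occupied slots.

**Question**: What is its distribution?

3) **Instance**: One more key is inserted.

**Question**: By how much does its expected cost differ from that of uniform hashing?

4) **Instance**: The table is to be embedded in a uniformly random set of $T+q$ slots, by any coupling.

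**Question**: How large must $q$ be?

Write $\varphi$ and $\mu$ for the Euler and Möbius functions, and $\Phi$ for the standard normal distribution function. Put

$$v(\beta)=(1-\beta)^2\sum_{d\ge2}\frac{\varphi(d)\,\beta^{2d-2}}{(1-\beta^{d-1})(1-\beta^d)},\qquad \sigma^2(\alpha)=\int_0^\alpha v(\beta)\,d\beta ,$$

$$\nu_d(\alpha)=\sum_{j\mid d}\mu(d/j)\,\alpha^{-j},\qquad J_d(\alpha)=\int_0^\alpha\frac{x^d\,dx}{(1-x)(1-x^d)},$$

$$\tau^2(\alpha)=\frac{2(1-\alpha)^2}{\alpha}\sum_{d\ge2}\nu_dJ_d^2,\qquad c(\alpha)=2\sum_{d\ge2}\nu_dJ_d\,\frac{\alpha^d}{1-\alpha^d}.$$

All of these are positive and finite on $(0,1)$. Our answers are as follows.

1) For $0<\alpha\le1$, the total variation distance between the two laws tends to $2\Phi(\sigma/2)-1$. Numerically, $\sigma^2(1)\approx0.451$. So the two schemes can be coupled to put *every key of a full table in the same slot* with limiting probability about $0.74$, and no coupling does better.

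2) Let $A_k(O)$ count the directed $k$-term progressions in $O$, and let $\mathrm E[A_k]$ be its mean over uniform $T$-sets. For $0<\alpha<1$, double hashing produces the set $O$ with probability

$$\binom nT^{-1}\exp\Big(\frac1n\sum_{k\ge3}\Big(\frac1k-\frac{\alpha}{k+1}\Big)\big(A_k(O)-\mathrm E[A_k]\big)-\frac{\tau^2}2+o(1)\Big),$$

where the error tends to zero in probability. The distance from uniform tends to $2\Phi(\tau/2)-1$. For $\alpha=1$ it tends to zero: the bias disappears as the table fills.

3) For $0<\alpha<1$, the next insertion makes

$$\frac{n+1}{n-T+1}+\frac{c(\alpha)+o(1)}n$$

probes in expectation. The first term is the exact cost of uniform hashing.

4) For $0<\alpha<1$, an embedding with success probability $1-o(1)$ exists if $q/\sqrt n\to\infty$. None exists if $q=o(\sqrt{n/\log n})$.

## 1.0 Background

In uniform hashing, a key probes the slots in a uniformly random order and takes the first vacant one. In double hashing, it probes along a random arithmetic progression. Guibas and Szemerédi [GS-78] proved that the two schemes have asymptotically the same expected cost for loads up to about $0.31$.

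Lueker and Molodowitch [LM-93] extended this to every fixed load below 1. They interleave the real keys with $O(\sqrt n\log^{5/2}n)$ dummy items, placed so that the enlarged table is uniform. Siegel [Si-95, Section 7.2] applies his Chernoff bounds for heterogeneous, partially dependent trials to this construction, and lowers the count to $O(\sqrt{n\log n})$ with polynomially small failure probability. By another method, Siegel and Schmidt [SS-95] obtain the expected cost $1/(1-\alpha)+O(1/n)$, even with limited independence. Theirs is the sharpest cost estimate we know of at fixed load. Mitzenmacher [Mi-15] carries the dummy item argument over to balanced allocations.

These results bound the difference between the schemes from above. They do not say whether the distance between the two tables tends to 0, to 1, or to neither, and they do not give the sign of the difference in cost.

The reason to expect an intermediate answer is simple. The chance that a given vacant slot receives the next key has relative fluctuations of order $n^{-1/2}$. Each insertion therefore carries information of order $1/n$, and the whole history carries a bounded amount. We compute this amount, and then the part of it that survives when the order of insertion is forgotten.

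Several ingredients have precedents. Describing a likelihood ratio by counts of small patterns is familiar from random regular graphs [Ja-95]. The linear and quadratic parts of a progression count depend only on the size of the set, a fact exploited by Berkowitz, Sah and Sawhney [BSS-21]. Martingales for progression counts in sets of fixed size appear in [FGSS-22]. The congruence count in Appendix 1.1 is an elementary relative of those in [ACZ-96].

## 1.1 Formal definitions and preliminary results

The slots are the elements of $\mathbb Z_n$, and $N=n-1$. Each key draws an independent uniform pair $(h,s)$ with $s\ne0$, and probes $h,h-s,h-2s,\ldots$. Let $O_t$ be the occupied set after $t$ insertions, and let $l_t$ be the slot filled next. At time $t$ we write

$$m=n-t,\qquad \beta=t/n,\qquad \epsilon=m/n.$$

Let $P$ be the law of $(l_0,l_1,\ldots)$ under double hashing. Let $Q$ be its law under uniform hashing, which is that of a uniform permutation. An unmarked $\mathrm E$ refers to $Q$. Falling factorials are written $(x)_k$.

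A *$k$-progression* is a pair $(h,s)$ together with its first $k$ probes, and $A_k(O)$ is the number of these that lie in $O$, for $0\le k\le n$. The counts $A_0,A_1,A_2$ depend only on $|O|$. As in [Si-95], for $l\notin O$ define

$$X_k(O,l)=\#\{s\ne0:\ l+s,\ldots,l+ks\in O\}.$$

Under $P$, the next key lands in $l$ with probability $R(O,l)/m$, where

$$R(O,l)=\frac\epsilon N\sum_{k=0}^NX_k(O,l).$$

Put

$$D_t=R(O_t,l_t)-1,\qquad W_t=\mathrm E[D_t^2\mid O_t],\qquad M_T=\sum_{t<T}D_t,\qquad \Lambda_T=\prod_{t<T}(1+D_t).$$

The $D_t$ are martingale differences under $Q$, and $\Lambda_T$ is the likelihood ratio $dP/dQ$ of the first $T$ insertions.

We use three standard results.

**Lemma A** (bounded differences; see [Mc-89]). Suppose a function $F$ of $n$ bits changes by at most $b$ when one bit changes. If the bits are independent, or are the indicators of a uniform set of fixed size, then
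$$Pr\{|F-\mathrm E[F]|\ge a\}\le2e^{-a^2/(8nb^2)}.\quad\square$$

**Lemma B** (martingale central limit theorem; see [HH-80]). For each $n$, let $\zeta_1,\zeta_2,\ldots$ be martingale differences on a finite space, with filtration $\mathcal F_0,\mathcal F_1,\ldots$. Suppose that $\sum_i\mathrm E[\zeta_i^2\mid\mathcal F_{i-1}]$ tends in probability to a constant $\rho^2$, and that $\sum_i\mathrm E|\zeta_i|^3\to0$. Then the conditional law of $\sum_i\zeta_i$ given $\mathcal F_0$ tends weakly, in probability, to $\mathcal N(0,\rho^2)$. □

This conditional form follows from the usual one, since the hypotheses hold uniformly on a collection of atoms of $\mathcal F_0$ with total probability $1-o(1)$.

**Lemma C** (Le Cam; see [Va-98, Chapter 6]). Suppose $\Lambda=dP_n/dQ_n$ and $\log\Lambda\Rightarrow\mathcal N(-\rho^2/2,\rho^2)$ under $Q_n$. Then:

1) $\Lambda$ is uniformly integrable, and the laws are mutually contiguous: $P_n(B_n)\to0$ if and only if $Q_n(B_n)\to0$.

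2) $\log\Lambda\Rightarrow\mathcal N(\rho^2/2,\rho^2)$ under $P_n$.

3) The total variation distance, which equals $\mathrm E[(1-\Lambda)_+]$, tends to $2\Phi(\rho/2)-1$. □

We also record a simple fact about small perturbations.

**Lemma 0.** If $\zeta_i>-1$ are martingale differences and $\sum_i\mathrm E[\zeta_i^2]\to0$, then $\prod_i(1+\zeta_i)\to1$ in probability.

**Proof:** Both $\sum\zeta_i$ and $\sum\zeta_i^2$ tend to zero in probability, and $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$. ∎

Section 2 measures the bias of one insertion, and Section 3 supplies the concentration estimates. Sections 4 and 5 answer questions 1 and 2. Section 6 treats questions 3 and 4. Three counting arguments are deferred to the Appendix.

## 2. The bias of one insertion

**Lemma 1.** There is an absolute constant $C$ such that for all $0\le t<n$ and $1\le k\le N$, under $Q$,

$$\mathrm{Var}\,X_k(O_t,l_t)\le Cn\epsilon^2k^2\log(2k)\,e^{-\epsilon k},\tag{1}$$

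$$\mathrm E[D_t^2]\le\frac{C\log(2/\epsilon)}n.\tag{2}$$

If $t/n\to\beta\in(0,1)$, then $n\mathrm E[D_t^2]\to v(\beta)$.

**Proof:** Deferred to Appendix 1.1. ∎

The logarithm in (2) is integrable up to a full table. Dominated convergence therefore gives

$$\mathrm E[M_T^2]=\sum_{t<T}\mathrm E[D_t^2]\to\sigma^2(\alpha)<\infty,\qquad0<\alpha\le1.\tag{3}$$

## 3. Local sums

Fix $\alpha_0<1$. The estimates in this section are uniform for $t\le\alpha_0n$, and $\tilde O$ hides fixed powers of $\log n$. A probability is *negligible* if it is $O(n^{-a})$ for every $a$. Negligible events do not affect our moment estimates for variables bounded by a power of $n$.

Let $L=\lceil\log^2n\rceil$, and call a set *short* if it contains no $L$-progression.

**Definition.** Let $\xi_x$ be the indicator of $x\in O$. A *local sum* is a function

$$S(l)=\sum_{s\ne0}f(\xi_{l-Ls},\ldots,\xi_{l-s},\xi_{l+s},\ldots,\xi_{l+Ls}),$$

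where $f$ may depend on $n$ and $t$, and $|f|=O(L^2)$. Its *oscillation* is $\max_lS(l)-\min_lS(l)$.

Note that $S(l)$ does not depend on $\xi_l$, and that changing another bit alters at most $2L$ of its terms. For short $O$ we have $R=(\epsilon/N)S_0$ on the vacant slots, where $S_0=\sum_{k\le L}X_k$ is a local sum.

**Lemma 2.** Let $S$ be a local sum. Under both $Q$ and $P$, outside a negligible event, $O_t$ is short and $S$ has oscillation $\tilde O(\sqrt n)$.

**Proof:** Under $Q$, the set fails to be short with probability at most $n^2\alpha_0^L$. All the $S(l)$ have the same mean, so Lemma A and a union bound control the oscillation.

For $P$ we use the emulation of [LM-93]. Since $R$ averages to 1 over the vacant slots, the first part gives a $\delta=\tilde O(n^{-1/2})$ with the following property. Outside a negligible event, a uniform table $O'$ has $\max_lR(O',l)\le1+\delta$ at all loads up to $(1+\alpha_0)/2$. We may take $\delta\ge Ln^{-1/2}$.

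Grow $O'$ uniformly. When slot $l$ is added, call the step real with probability $R(O',l)/(1+\delta)$. To a real step attach a pair $(h,s)$, chosen uniformly among those whose first vacant probe is $l$. Given the past, each pair is then attached with probability $1/(nN(1+\delta))$. If the bound on $R$ fails, or the table fills, go on generating pairs independently with these probabilities.

The attached pairs are independent and uniform. Inserting them into a second, initially empty table thus produces the law $P$. As long as the bound on $R$ holds, this table stays inside $O'$, because a key stops in a smaller table no later than it stops in $O'$.

By Lemma A, the first $t+\lceil2\delta n\rceil$ steps include $t$ real ones, outside a negligible event. So $O_t$ is obtained from a uniform set of that size by deleting $\tilde O(\sqrt n)$ slots. These deletions preserve shortness and change each $S(l)$ by $\tilde O(\sqrt n)$. ∎

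We need more than this bound on the extremes. The empirical variance of a local sum must be nearly deterministic.

**Lemma 3.** Let $V$ be $O_t$ or its complement. Let $\bar S$ be the average of a local sum $S$ over $V$, and put $\Sigma=\sum_{l\in V}(S(l)-\bar S)^2$. Then

$$\mathrm E\big|\Sigma-\mathrm E[\Sigma]\big|=\tilde O(n^{7/4}).$$

The same holds for $\sum_{l\in V}(S(l)-\bar S)(S'(l)-\bar S')$, where $S'$ is a second local sum.

**Proof:** Deferred to Appendix 1.2. ∎

## 4. The order in which slots are filled

**Theorem 1.** Let $T/n\to\alpha\in(0,1]$ and $\sigma=\sigma(\alpha)$. Under $Q$,

$$M_T\Rightarrow\mathcal N(0,\sigma^2),\qquad\log\Lambda_T-M_T\to-\sigma^2/2\ \text{ in probability}.$$

Consequently, the laws of $(l_0,\ldots,l_{T-1})$ under $P$ and $Q$ are mutually contiguous, and their total variation distance tends to $2\Phi(\sigma/2)-1$.

**Proof:** First let $\alpha<1$. For short $O_t$ we have $W_t=\epsilon^2\Sigma/(N^2m)$, where $\Sigma$ is formed from $S_0$ over the vacant slots. Lemma 3 gives $\mathrm E|W_t-\mathrm E[W_t]|=\tilde O(n^{-5/4})$, whence

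$$\mathrm E\Big|\sum_{t<T}W_t-\mathrm E[M_T^2]\Big|=\tilde O(n^{-1/4}).\tag{4}$$

By Lemma 2, $\max_{t<T}|D_t|=\tilde O(n^{-1/2})$ outside a negligible event. Together with (3) and (4), this verifies the hypotheses of Lemma B for $M_T$.

The martingale $\sum_t(D_t^2-W_t)$ has variance at most $\sum_t\mathrm E[D_t^4]=\tilde O(1/n)$. Hence $\sum_tD_t^2\to\sigma^2$ in probability. Expanding $\log(1+D_t)$ to second order gives the claim about $\Lambda_T$.

Now let $\alpha=1$, and put $T_0=\lfloor\alpha_0n\rfloor$. By (3),

$$\sum_{T_0\le t<T}\mathrm E[D_t^2]\to\sigma^2(1)-\sigma^2(\alpha_0).$$

Letting $n\to\infty$ and then $\alpha_0\to1$, Chebyshev's inequality and Lemma 0 give

$$M_T-M_{T_0}\to0,\qquad\Lambda_T/\Lambda_{T_0}\to1\qquad\text{in probability.}\tag{5}$$

So both limits extend to $\alpha=1$. The remaining claims follow from Lemma C. ∎

Section 6 will need a quantitative form of contiguity.

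**Corollary 1.** Let $T/n\to\alpha\in(0,1)$. Uniformly over events $B$ determined by the first $T$ insertions,

$$P(B)=O\big(\sqrt{Q(B)}\big)+\tilde O(n^{-1/8}).$$

**Proof:** Let $\kappa$ be the first $t<T$ with $W_0+\cdots+W_t>\sigma^2+1$, or $T$ if there is none. It is a stopping time, and $Q(\kappa<T)=\tilde O(n^{-1/4})$ by (3) and (4).

The process $\Lambda_t^2/\prod_{i<t}(1+W_i)$ is a martingale, so $\mathrm E[\Lambda_\kappa^2]\le e^{\sigma^2+1}$. Now apply the Cauchy-Schwarz inequality to both terms of

$$P(B)\le\mathrm E[\Lambda_\kappa1_{\kappa<T}]+\mathrm E[\Lambda_\kappa1_{B}1_{\kappa=T}].\quad\blacksquare$$

## 5.0 The set of occupied slots

For a sequence of weights $w$, put

$$F_w=\frac1n\sum_{k\ge3}w_k\big(A_k(O_T)-\mathrm E[A_k(O_T)]\big),\qquad b_d(w)=\sum_{i\ge1}\sum_{k>id}(k-id)\,w_k\alpha^k.$$

**Lemma 4.** Let $T/n\to\alpha\in(0,1)$. Then $\nu_d(\alpha)>0$ for all $d$, and for bounded sequences $w,w'$,

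$$\mathrm E[F_wF_{w'}]\to\frac{2(1-\alpha)^2}\alpha\sum_{d\ge2}\nu_d(\alpha)\,b_d(w)\,b_d(w').$$

The weights may also depend on $n$, provided they are uniformly bounded and converge termwise to $w,w'$.

**Proof:** Deferred to Appendix 1.3. ∎

Let $G$ denote $F_w$ with $w_k=\frac1k-\frac\alpha{k+1}$. Summation by parts gives

$$\sum_{k>j}(k-j)w_k\alpha^k=\sum_{k>j}\frac{\alpha^k}k=\int_0^\alpha\frac{x^j\,dx}{1-x}.$$

Thus $b_d(w)=J_d$, and $\mathrm E[G^2]\to\tau^2$.

**Theorem 2.** Let $T/n\to\alpha\in(0,1)$, and let $\lambda(O)=P(O_T=O)/Q(O_T=O)$. Then

$$\log\lambda(O_T)-G\to-\tau^2/2$$

in probability, under both $P$ and $Q$. Moreover, $G\Rightarrow\mathcal N(0,\tau^2)$ under $Q$, and $G\Rightarrow\mathcal N(\tau^2,\tau^2)$ under $P$. The total variation distance between the two laws of $O_T$ tends to $2\Phi(\tau/2)-1$.

**Proof:** We have $\lambda(O_T)=\mathrm E[\Lambda_T\mid O_T]$. In view of Theorem 1, we need the conditional law of $M_T$ given $O_T$.

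*The conditional mean.* Put $G_t(O)=\mathrm E[M_t\mid O_t=O]$. Consider the sum $M_t+t=\sum_{i<t}R(O_i,l_i)$. A $k$-progression in $O_t$ contributes to it exactly when its final probe is the last of its $k$ slots to be filled. If that slot is $l_i$, the contribution is $(n-i)/(nN)$.

Given $O_t$, this happens with probability $1/k$. The rank $i+1$ is then the maximum of a uniform $k$-subset of $\{1,\ldots,t\}$, which has mean $k(t+1)/(k+1)$. Therefore

$$G_t(O)=\frac1{nN}\sum_{k\ge1}\Big(\frac{n+1}k-\frac{t+1}{k+1}\Big)A_k(O)-t.\tag{6}$$

Since $G_T$ has mean zero, it is of the form $F_w$, with bounded weights that converge to those of $G$. By Lemma 4, $\mathrm E[(G_T-G)^2]\to0$.

*The residual.* Put
$$\zeta_t=G_t(O_t)+D_t-G_{t+1}(O_{t+1}),$$
so that $\sum_{t<T}\zeta_t=M_T-G_T$. Run the uniform process backward from $O_T$, deleting a uniformly random slot at each step. The Markov property gives $\mathrm E[M_{t+1}\mid O_t,O_{t+1}]=G_t(O_t)+D_t$. Hence $\zeta_{T-1},\ldots,\zeta_0$ are martingale differences for the backward process.

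Suppose $O_{t+1}=O$ is short. For $l\in O$, the difference $A_k(O)-A_k(O\setminus\{l\})$ counts the $k$-progressions through $l$ whose other slots lie in $O$. By (6), as a function of $l$,
$$G_t(O\setminus\{l\})+R(O\setminus\{l\},l)$$
is a constant plus $S(l)/N$, for a local sum $S$ with $|f|=O(L)$. Since $\zeta_t$ has conditional mean zero, it equals $(S(l_t)-\bar S)/N$, where the average is over $O$.

Lemma 2 now gives $\mathrm E|\zeta_t|^3=\tilde O(n^{-3/2})$. Lemma 3, applied to the occupied slots, gives

$$\mathrm E\big|\mathrm E[\zeta_t^2\mid O_{t+1}]-\mathrm E[\zeta_t^2]\big|=\tilde O\Big(\frac{n^{-1/4}}{t+1}\Big).$$

These errors sum to $o(1)$. By orthogonality,

$$\sum_{t<T}\mathrm E[\zeta_t^2]=\mathrm E[M_T^2]-\mathrm E[G_T^2]\to\rho^2,\qquad\text{where }\rho^2=\sigma^2-\tau^2.$$

By Lemma B, the conditional law of $M_T-G_T$ given $O_T$ tends in probability to $\mathcal N(0,\rho^2)$. In particular,
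$$\mathrm E[e^{i\theta M_T}]=\mathrm E[e^{i\theta G_T}]\,e^{-\theta^2\rho^2/2}+o(1).$$
Theorem 1 then shows that $G\Rightarrow\mathcal N(0,\tau^2)$ under $Q$.

*The likelihood ratio.* Fix $K$. The function $y\mapsto\min(e^y,K)$ is bounded and Lipschitz. So Theorem 1 and the conditional limit give

$$\mathrm E[\min(\Lambda_T,K)\mid O_T]-h_K(G)\to0\quad\text{in probability},$$

where $h_K(x)=\mathrm E[\min(e^{x+\rho Z-\sigma^2/2},K)]$ and $Z$ is standard normal.

As $K\to\infty$, the conditional expectation tends to $\lambda(O_T)$ in $L^1$, uniformly in $n$, because $\Lambda_T$ is uniformly integrable. Also $h_K(x)\to e^{x-\tau^2/2}$ uniformly on bounded intervals. Since $G$ is tight, the first claim follows under $Q$. Lemma C gives the rest. ∎

## 5.1 Nearly full tables

The distance in Theorem 1 can only grow with the load. The distance in Theorem 2 returns to zero.

**Corollary 2.** If $T/n\to1$, then the total variation distance between the law of $O_T$ under double hashing and the uniform law tends to $0$.

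**Proof:** We first show that $\tau(\alpha)\to0$ as $\alpha\to1$. The $\nu_j$ are positive and $\sum_{j\mid d}\nu_j=\alpha^{-d}$, so $\nu_d\le\alpha^{-d}-1$ for $d\ge2$. Also

$$J_d\le\frac{\alpha^d}{1-\alpha^d}\log\frac1{1-\alpha},\qquad1-\alpha^d\ge d(1-\alpha)\alpha^{d/2}.$$

Hence

$$\tau^2(\alpha)\le\frac{2(1-\alpha)}\alpha\log^2\Big(\frac1{1-\alpha}\Big)\sum_{d\ge2}\frac{\alpha^{d/2}}d\to0.$$

Let $P'$ use uniform hashing for the first $T_0=\lfloor\alpha_0n\rfloor$ keys and double hashing afterward. From time $T_0$ on, $P$ and $P'$ have the same Markov transitions. So by Theorem 2, their laws for $O_T$ are within $2\Phi(\tau(\alpha_0)/2)-1+o(1)$.

The distance between $P'$ and $Q$ on the first $T$ insertions is $\mathrm E[(1-\Lambda_T/\Lambda_{T_0})_+]$. By (5) and the bound on $\tau$, both distances vanish when $n\to\infty$ and then $\alpha_0\to1$. ∎

## 6. Applications

### 6.1 The exact excess cost

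**Theorem 3.** Let $T/n\to\alpha\in(0,1)$. Under double hashing, the expected number of probes made by key $T+1$ is

$$\frac{n+1}{n-T+1}+\frac{c(\alpha)+o(1)}n.$$

**Proof:** Given $O_T$, the expected number of probes is $\sum_{k\ge0}A_k(O_T)/(nN)$. Its mean under $Q$ is $\sum_k(T)_k/(n)_k=(n+1)/(n-T+1)$.

Let $F=F_w$, with $w_k=1$ for $k\le L$ and $w_k=0$ otherwise. By Lemma 2, the excess cost is $\mathrm E_P[F]/N$, up to a negligible error. Put $c_t=\mathrm E[D_tF\mid O_t]$. Since $\Lambda_T=1+\sum_{t<T}\Lambda_tD_t$, we have

$$\mathrm E_P[F]=\sum_{t<T}\mathrm E_P[c_t].\tag{7}$$

The corresponding sum under $Q$ is

$$\sum_{t<T}\mathrm E[c_t]=\mathrm E[M_TF]=\mathrm E[G_TF]\to c(\alpha).\tag{8}$$

Here we used Lemma 4, with $b_d=\alpha^{d+1}/((1-\alpha)^2(1-\alpha^d))$ for the constant weights 1. It remains to compare (7) with (8).

Condition on $O_{t+1}=O\cup\{l\}$. Under $Q$, a progression with $z$ vacant slots at this time lies in $O_T$ with probability
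$$\theta(z)=(T-t-1)_z/(n-t-1)_z.$$
Thus $n\,\mathrm E[F\mid O_{t+1}]$ is a function of $O$, plus

$$S_1(l)=\sum\big(\theta(z)-\theta(z+1)\big).$$

This sum runs over the progressions through $l$ of lengths $3,\ldots,L$, and $z$ counts their vacant slots other than $l$. It is a local sum. For short $O_t$, therefore, $c_t$ is $\epsilon/(nN)$ times the covariance of $S_0$ and $S_1$ at a uniformly random vacant slot.

Lemma 3 gives $\mathrm E|c_t-\mathrm E[c_t]|=\tilde O(n^{-5/4})$. So the event $|c_t-\mathrm E[c_t]|>n^{-9/8}$ has $Q$-probability $\tilde O(n^{-1/8})$. By Corollary 1, its $P$-probability is $\tilde O(n^{-1/16})$.

By Lemma 2, $|c_t|=\tilde O(1/n)$ outside a negligible event, under either law. It follows that
$$\mathrm E_P\big|c_t-\mathrm E[c_t]\big|=\tilde O(n^{-17/16}).$$
Summing over $t$ shows that (7) and (8) differ by $o(1)$. ∎

Thus double hashing is strictly more expensive than uniform hashing at each fixed load in $(0,1)$, once $n$ is large. For example, $c(\frac12)\approx0.19$, and $c(\alpha)\sim\frac23\alpha^3$ as $\alpha\to0$.

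### 6.2 The number of dummy items

**Definition.** An *embedding with $q$ dummy items* is a coupling of a double hashing table $O$ of $T$ keys with a uniform $(T+q)$-set $O'$, such that $O\subset O'$ with probability $1-o(1)$.

**Theorem 4.** Let $T/n\to\alpha\in(0,1)$ and $0\le q\le n-T$.

1) If $q=o(\sqrt{n/\log n})$, there is no embedding with $q$ dummy items.

2) If $q/\sqrt n\to\infty$, there is one.

**Proof:** 1) Suppose an embedding exists. Let $O''$ be a uniform $T$-subset of $O'$, so that $O''$ is itself uniform.

Fix $k$, and let $S(l)$ count the $k$-progressions through $l$ whose other slots lie in $O'$. Two slots lie together in at most $k^2$ progressions. By Lemma A, $S$ has oscillation $O(\sqrt{n\log n})$ with probability $1-o(1)$. Deleting any $q$ slots from $O'$ lowers $A_k$ by the sum of their $S$-values, with error $O(q^2)$. So with probability $1-o(1)$,

$$A_k(O)-A_k(O'')=O(q\sqrt{n\log n}+q^2)=o(n).$$

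By Lemma 4, the terms of $G$ with $k>k_0$ have a sum that tends to zero in $Q$-probability, as $n\to\infty$ and then $k_0\to\infty$. The same holds under $P$, since $\Lambda_T$ is uniformly integrable. Hence $G(O)-G(O'')\to0$ in probability. But Theorem 2 gives these two variables different limit laws.

2) We may assume $q=o(n)$, since further uniformly random slots can always be added to $O'$. Put $\delta=q/(2n)$, and run the following process for $T+q$ steps. With probability $1/(1+\delta)$, insert a fresh key by double hashing. Otherwise place a dummy item in a vacant slot $l$, chosen with probability proportional to $(1+\delta-R(\cdot,l))_+$.

The number of dummy items is binomial with mean at most $q/2$. So with probability $1-o(1)$, at least $T$ real keys are inserted. As in Lemma 2, the final table then contains the table built from the first $T$ real keys alone. It suffices to show that the process is within $o(1)$ of $Q$ in total variation.

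Let $1+D_t'$ be its one-step likelihood ratio. Put $x_t=(D_t-\delta)_+$ and $\bar x_t=\mathrm E[x_t\mid O_t]$. Since $(\delta-D_t)_+=\delta-D_t+x_t$, direct substitution gives

$$(1+\delta)D_t'=\frac{\bar x_t}{\delta+\bar x_t}D_t+\frac\delta{\delta+\bar x_t}(x_t-\bar x_t).\tag{9}$$

Under $Q$, the variables $nD_t^2$ with $t<T+q$ are uniformly integrable. Indeed, for fixed $k$, Lemma A gives $(X_k-\mathrm E[X_k])/\sqrt n$ uniformly sub-Gaussian tails, and (1) makes the sum over large $k$ uniformly small in $L^2$.

Because $\delta\sqrt n\to\infty$, it follows that $\mathrm E[x_t^2]=o(1/n)$, and that $\bar x_t/(\delta+\bar x_t)\to0$ in probability. Both statements are uniform in $t$. Using uniform integrability again in (9) gives $\mathrm E[D_t'^2]=o(1/n)$. By Lemma 0, the likelihood ratio of the whole process tends to 1 in probability, so the total variation distance tends to zero. ∎

Part 1 shows that no coupling can improve the order of Siegel's count by more than a factor of $\log n$. Part 2 uses fewer dummy items than his construction, but guarantees only that the failure probability is $o(1)$.

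## 7. Conclusions

For prime table sizes and fixed loads in $(0,1)$, double hashing leaves a trace that is detectable but never conclusive. In the occupied set, that trace is asymptotically captured by the single statistic $G$. The same statistic accounts for the excess cost $c(\alpha)/n$, and for the need for dummy items.

A gap of order $\sqrt{\log n}$ remains in Theorem 4. We have also not treated composite table sizes, where a pair of probes is no longer uniformly distributed over the pairs of distinct slots.

## Appendix 1. Three proofs

### 1.1. Proof of Lemma 1

Translate so that $l_t=0$. Then $O_t$ is a uniform $t$-subset of the $N$ nonzero slots, and it contains $x$ specified ones with probability $\pi_x=(t)_x/(N)_x$.

Let $I_k=\{1,\ldots,k\}$. For $r\ne0$ put $u_r=|I_j\cap rI_k|$. Let $U$ be the size of the intersection of $I_j$ with a uniform $k$-set of nonzero slots. Then $\mathrm E[\pi_{j+k-U}]=\pi_j\pi_k$, so

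$$\mathrm{Cov}(X_j,X_k)=N\sum_{r\ne0}\pi_{j+k-u_r}-N^2\,\mathrm E[\pi_{j+k-U}].\tag{10}$$

Both the average of $u_r$ and the mean of $U$ equal $jk/N$. So (10) is unchanged if an affine function of $u$ is subtracted from $\pi_{j+k-u}$.

*The bounds.* Take $j=k$. If $m\le2$, then $X_k$ is constant. If $k>t$, it is zero. So assume $m\ge3$ and $k\le t\le N-2$.

The second difference $\Delta_x=\pi_x-2\pi_{x+1}+\pi_{x+2}$ is the probability that $x$ specified slots are occupied and two others are vacant. It is nonnegative and nonincreasing in $x$, and

$$\Delta_k\le\epsilon^2\Big(1-\frac{m-3}{n-3}\Big)^k\le e^3\epsilon^2e^{-\epsilon k}.$$

Let $u_0=\lfloor k^2/N\rfloor$. Subtract from $\pi_{2k-u}$ its affine interpolant at $u_0$ and $u_0+1$. The remainder lies between $0$ and $\frac12\Delta_k(u-u_0)(u-u_0-1)$. Thus (1) follows from (10) once we show that

$$\sum_{r\ne0}(u_r-u_0)(u_r-u_0-1)=O(k^2\log2k).\tag{11}$$

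Suppose first that $k^2<N$, so $u_0=0$. If $u_r>0$, then $r\equiv a/b$ for a unique coprime pair $1\le a,b\le k$. In that case $u_r=\lfloor k/\max(a,b)\rfloor$, since congruences between products of two numbers in $I_k$ are equalities. Summing $u_r^2$ gives (11).

Now suppose $k^2\ge N$. Then $u_r$ counts the points in $(0,k]^2$ of the lattice $\{(a,b):a\equiv rb\}$, which has determinant $n$. Let $\ell_r$ be the length of a shortest nonzero vector. By Minkowski's theorem, $\ell_r\le\sqrt{2n}$.

The lattice lies on lines parallel to that vector, spaced $n/\ell_r$ apart. The square meets $O(1+k\ell_r/n)=O(1+k/\ell_r)$ of them. On each, the number of points is the chord length divided by $\ell_r$, with error $O(1)$. The chord length is a unimodal function of the position of the line, so the chords sum to $k^2\ell_r/n+O(k)$. Hence
$$u_r=k^2/n+O(1+k/\ell_r).$$
A shortest vector determines $r$, so
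$$\sum_r\ell_r^{-2}\le\sum_{z\in\mathbb Z^2,\ 0<|z|\le\sqrt{2n}}|z|^{-2}=O(\log n).$$
The sum in (11) is therefore $O(n+k^2\log n)=O(k^2\log2k)$. This proves (1).

For (2), the triangle inequality gives

$$\|D_t\|_2\le\frac\epsilon N\sum_k\sqrt{\mathrm{Var}\,X_k}=O\Big(\frac{\epsilon^2}{\sqrt n}\sum_{k\ge1}k\sqrt{\log2k}\,e^{-\epsilon k/2}\Big)=O\Big(\sqrt{\frac{\log(2/\epsilon)}n}\Big).$$

*The limit.* Let $t/n\to\beta\in(0,1)$. Put $\gamma=1/\beta-1$ and $\psi(u)=\beta^{-u}-1-\gamma u$. Fix $j,k\ge1$, and subtract in (10) the interpolant at $u=0,1$. Since $Pr\{U\ge2\}=O(n^{-2})$,

$$\frac1n\mathrm{Cov}(X_j,X_k)\to\beta^{j+k}\sum_{\substack{a,b\ge1\\ \gcd(a,b)=1}}\psi\big(\min(\lfloor j/a\rfloor,\lfloor k/b\rfloor)\big).$$

Both sides vanish if $j$ or $k$ is zero. By (1) and the Cauchy-Schwarz inequality, these limits may be summed over $j,k$. Multiplying the result by $(1-\beta)^2$ gives the limit of $n\mathrm E[D_t^2]$.

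Under the probability weights $(1-\beta)^2\beta^{j+k}$, the minimum above is at least $i$ with probability $x^i$, where $x=\beta^{a+b}$. So the pair $(a,b)$ contributes

$$\frac{\gamma x}{1-x/\beta}-\frac{\gamma x}{1-x}=\frac{\gamma^2x^2}{(1-x/\beta)(1-x)}.$$

There are $\varphi(d)$ coprime pairs with $a+b=d$, and the total is $v(\beta)$. ∎

### 1.2. Proof of Lemma 3

The statement for two sums follows from the statement for one, by polarization. The case $t=0$ is trivial.

We first take the $\xi_x$ to be independent with mean $\beta$. Expand $f$ in products of the centered bits, and delete its constant and linear terms. What remains is $\tilde O(1)$. Let $Y_{l,s}$ be its value on the slots $\{l+is:0<|i|\le L\}$, which we call the support of $Y_{l,s}$. Put $Z_l=\sum_sY_{l,s}$.

The difference $S(l)-Z_l$ is an affine function of $\sum_{x\ne l}\xi_x$, so it is the same for all $l\in V$. Therefore

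$$\Sigma=\sum_{l\in V}Z_l^2-\frac1{|V|}\Big(\sum_{l\in V}Z_l\Big)^2.\tag{12}$$

We use three facts.

1) $Y_{l,s}$ has mean zero, even given any one bit. So two of these variables are uncorrelated unless their supports share two slots.

2) For given $l,s,l'$, the supports of $Y_{l,s}$ and $Y_{l',s'}$ meet for at most $(2L)^2$ values of $s'$.

3) For $l\ne l'$, they share two slots for at most $(2L)^4$ pairs $(s,s')$. Indeed, suppose $l+is=l'+js'$ and $l+i's=l'+j's'$, with $i\ne i'$. The four indices determine $s'/s$, and then $is-js'=l'-l\ne0$ determines $s$.

It follows that $\mathrm E[Z_l^2]=\tilde O(n)$, and that $\mathrm{Cov}(Z_l,Z_{l'})=\tilde O(1)$ for $l\ne l'$.

For a product of four $Y$'s, join two factors if their supports meet. A product with an isolated factor has mean zero, so $\mathrm E[Z_l^4]=\tilde O(n^2)$. Now expand $\mathrm{Cov}(Z_l^2,Z_{l'}^2)$ for $l\ne l'$. Terms with an isolated factor vanish, as do terms in which no factor at $l$ is joined to one at $l'$. There are $\tilde O(n)$ connected terms, by fact 2. Each remaining term splits into two mixed pairs, and only $\tilde O(1)$ of these are nonzero, by facts 1 and 3. So this covariance is $\tilde O(n)$.

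Hence for $p=1,2$,
$$\mathrm{Var}\sum_lZ_l^p=\tilde O(n^{p+1}).$$

Next let $\partial_x$ denote the value at $\xi_x=1$ minus the value at $\xi_x=0$. We have $\partial_lZ_l=0$ and $\partial_{l'}Z_l=\tilde O(1)$. So for $l\ne l'$,

$$\mathrm E\big[(\xi_l-\beta)Z_l^p\,(\xi_{l'}-\beta)Z_{l'}^p\big]=\beta^2(1-\beta)^2\,\mathrm E\big[\partial_{l'}(Z_l^p)\,\partial_l(Z_{l'}^p)\big]=\tilde O(n^{p-1}).$$

Thus $\sum_l(\xi_l-\beta)Z_l^p$ also has variance $\tilde O(n^{p+1})$. The indicator of $l\in V$ is a constant plus or minus $\xi_l-\beta$, so the same variance bound holds for $\sum_{l\in V}Z_l^p$. For $p=1$ this sum has mean zero. By Lemma A, $\max_l|Z_l|=\tilde O(\sqrt n)$ outside a negligible event.

Finally, condition on $\sum_x\xi_x=t$. This gives the law $Q$, and the condition has probability $\Omega(n^{-1/2})$. So in $L^2(Q)$, the first term of (12) is within $\tilde O(n^{7/4})$ of a constant, and $\sum_{l\in V}Z_l$ is $\tilde O(n^{5/4})$. The second term of (12) is at most $\max_l|Z_l|\cdot|\sum_{l\in V}Z_l|$, which has mean $\tilde O(n^{7/4})$. ∎

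### 1.3. Proof of Lemma 4

Terms with $k>L$ contribute negligibly, so let $3\le j,k\le L$. Put $\beta=T/n$, $\gamma=1/\beta-1$ and $p_x=(T)_x/(n)_x$.

Let $u$ be the size of the intersection of independent random progressions of lengths $j$ and $k$. Let $U$ be the same for independent uniform sets of these sizes. Then

$$\mathrm{Cov}(A_j,A_k)=(nN)^2\big(\mathrm E[p_{j+k-u}]-\mathrm E[p_{j+k-U}]\big).$$

Any two probes of a progression form a uniform pair of distinct slots. So $u$ and $U$ have the same first two moments, and we may subtract from $p_{j+k-u}$ its quadratic interpolant at $0,1,2$. The remainder vanishes for $u\le2$ and is $\tilde O(1)$. Since $p_x=\beta^x+\tilde O(1/n)$ for $x\le2L$, the remainder equals

$$\beta^{j+k}\sum_{i\ge3}\binom ui\gamma^i+\tilde O(1/n).$$

Now $Pr\{U\ge3\}=\tilde O(n^{-3})$, and $Pr\{u\ge3\}\le\mathrm E\binom u2=\tilde O(n^{-2})$. Therefore

$$\mathrm{Cov}(A_j,A_k)=\beta^{j+k}\sum_{K\subset\mathbb Z_n,\ |K|\ge3}\gamma^{|K|}a_j(K)a_k(K)+\tilde O(n),\tag{13}$$

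where $a_k(K)$ is the number of $k$-progressions that contain $K$.

Every set that contributes has the form $K=h+sB$, where $B$ is a set of integers with minimum $0$, greatest common divisor $1$, and maximum $d$ with $2\le d<L$.

Suppose also that $K=h'+s'B'$, with $B'\subset\{0,\ldots,L-1\}$. The induced bijection $g:B\to B'$ satisfies
$$d\,(g(b)-g(0))\equiv b\,(g(d)-g(0))\pmod n.$$
For $n>2L^2$ this is an equality of integers. So $g$ is affine, and its slope is an integer because $B$ has greatest common divisor 1. Thus $s'=\pm s/i$ for a positive integer $i$.

It follows that $K$ has exactly two representations $(h,s,B)$ of the stated form, and that
$$a_k(K)=2\sum_{i\ge1}(k-id)_+.$$

The sum of $\gamma^{|B|}$ over all integer sets with minimum $0$ and maximum $d$ is $\gamma^2\beta^{1-d}$. By Möbius inversion, the sum over those with greatest common divisor 1 is $\gamma^2\beta\,\nu_d(\beta)$. In particular, $0<\nu_d(\beta)\le\beta^{-d}$ for every $\beta\in(0,1)$. For $d\ge2$, all these sets have at least three elements. So (13) becomes

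$$\mathrm{Cov}(A_j,A_k)=2nN\,\frac{(1-\beta)^2}\beta\,\beta^{j+k}\sum_{d\ge2}\nu_d(\beta)\sum_{i\ge1}(j-id)_+\sum_{i'\ge1}(k-i'd)_++\tilde O(n).$$

Multiply by $w_jw_k'/n^2$ and sum over $j,k\le L$. The errors total $\tilde O(1/n)$. For bounded weights the $d$-th term is $O(\beta^d)$, so dominated convergence gives the stated limit. ∎
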